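# The cost of feasible inexact projections: optimal linear-oracle complexity of variational inequalities with a Minty solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities with a Lipschitz continuous operator and a Minty solution, on a compact convex set accessed through a linear optimization oracle. We determine the dimension-free number of oracle calls needed to reach gap $\varepsilon$. On general convex sets it is $\Theta(\varepsilon^{-4})$, attained by the extragradient method with Frank–Wolfe inexact projections. On uniformly convex sets of power $p\ge2$ it is $\Theta(\varepsilon^{-4(p-1)/(p+2)})$, attained by a new two-stage method. In particular, $O(\varepsilon^{-1})$ calls suffice on strongly convex sets. Both methods evaluate the operator $O(\varepsilon^{-2})$ times, always at feasible points. The lower bounds hold for randomized algorithms with any prescribed number of operator evaluations, feasible or not.

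**Keywords:** variational inequality, extragradient method, feasible inexact projection, Frank–Wolfe algorithm, oracle complexity.

## 1 Introduction

The subject of this paper is the variational inequality problem in Euclidean space. Given a compact convex set $\mathcal C\subset\mathbb R^n$ and an $L$-Lipschitz operator $F$, the problem VIP$(F,\mathcal C)$ asks for a point of $\mathcal C$ at which
$$\operatorname{gap}(x):=\max_{y\in\mathcal C}\langle F(x),x-y\rangle$$
vanishes. A point $x\in\mathcal C$ with $\operatorname{gap}(x)\le\varepsilon$ is an *$\varepsilon$-solution*. We do not assume monotonicity. We only assume that there is a *Minty solution*, that is, a point $x^*\in\mathcal C$ with
$$\langle F(x),x-x^*\rangle\ge0,\qquad\forall x\in\mathcal C.\tag{1}$$
This holds whenever $F$ is pseudo-monotone, or just pseudo-monotone with respect to the solution set.

Under (1), Korpelevich's extragradient method [13] finds an $\varepsilon$-solution with $O(\varepsilon^{-2})$ evaluations of $F$ and as many projections [4]. The projections often dominate the work. Díaz Millán, Ferreira and Ugon [5] replaced them by feasible inexact projections, which the Frank–Wolfe algorithm computes from a linear optimization (LO) oracle. They proved convergence for operators that are pseudo-monotone with respect to the solution set. They counted LO calls experimentally on a $p$-norm ball, without bounding their number, and they asked for more efficient ways of producing inexact projections.

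The number of LO calls is better understood under stronger assumptions. It is $O(\varepsilon^{-2})$ for gradient operators [14], and for monotone operators when the weak gap is used [11]; see also [3, 9, 21]. In convex minimization, curvature of the set helps [6, 12]. The optimal rates were found recently [7, 24]: on a uniformly convex set of power $p$, one projection with squared error $\varepsilon^2$ costs of order $\varepsilon^{-2(p-1)/(p+2)}$ calls. To our knowledge, the LO complexity under (1) was not known, with or without curvature.

Our aim is to determine it. We prove that it is
$$\Theta(\varepsilon^{-q}),\qquad q:=\frac{4(p-1)}{p+2},\qquad 2\le p\le\infty,\tag{2}$$
where $p=\infty$, $q=4$ stands for general convex sets. There are no logarithmic losses. The table compares $q$ with the exponent obtained by paying the optimal price for each of $\varepsilon^{-2}$ projections separately.

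| | $p=2$ | $p=4$ | $p=10$ | $p=\infty$ |
|---|---|---|---|---|
| separate projections | $5/2$ | $3$ | $7/2$ | $4$ |
| optimal exponent $q$ | $1$ | $2$ | $3$ | $4$ |

On general sets, the method of [5] is therefore optimal once a small absolute term is added to its error criterion. No deterministic algorithm improves on it even with full knowledge of $F$. On curved sets the projections can share their work. For $p\le4$, a bounded number of LO calls per extragradient step suffices on average, and for $p>4$ it does not.

Section 2 fixes notation and collects basic facts. Section 3 bounds the cost of one feasible inexact projection. Sections 4 and 5 present and analyze the methods for general and for uniformly convex sets (Theorems 5 and 9). Section 6 proves the lower bounds (Theorems 11 and 15), and Section 7 concludes.

## 2 Preliminaries

We write $B(x,r)$ for a closed Euclidean ball, $\mathcal P_{\mathcal C}$ for the projection onto $\mathcal C$, $\Pi$ for the projection onto $B(0,1)$, and $t_+=\max\{t,0\}$. The support function of $\mathcal C$ is $\sigma(g)=\max_{x\in\mathcal C}\langle g,x\rangle$. The oracle returns a maximizer, denoted $\mathrm{LO}(g)$.

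**Definition 1.** Let $2\le p<\infty$. The set $\mathcal C$ is *$(p,R)$-convex* if, for every $g$ and every maximizer $s$ of $\langle g,\cdot\rangle$ on $\mathcal C$,
$$\langle g,s-x\rangle\ge R^{1-p}\|g\|\,\|s-x\|^p,\qquad\forall x\in\mathcal C.\tag{3}$$
It is *$(\infty,R)$-convex* if its diameter is at most $R$.

Inequality (3) is the scaling inequality of uniformly convex sets [12]. Strongly convex sets satisfy it with $p=2$, and $p$-norm balls satisfy it with $R$ depending on $n$. Applied to the endpoints of a diameter, it gives $\operatorname{diam}\mathcal C\le R$.

All bounds will be expressed through
$$K:=LR^2/\varepsilon\ge1 .$$
Replacing $\mathcal C$ by $\mathcal C/R$, $F$ by $F(R\,\cdot)/(LR)$ and $\varepsilon$ by $1/K$, **we assume in the algorithms and proofs of Sections 2–5 that $L=R=1$, $\varepsilon\le1$ and $0\in\mathcal C$.** Then $\|x\|\le1$ on $\mathcal C$. We fix one Minty solution $x^*$.

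For finite $p$ we put $\nu=1/(p-1)$, so that $2/(1+3\nu)=q/2$. We also assume that a ball $B(0,r)\subset\mathcal C$ is known, with $0<r\le1/2$. Up to translation, any two distinct feasible points $x,y$ provide one: by (3), the ball of radius $\|x-y\|^p/2^p$ around their midpoint lies in $\mathcal C$. Constants in $O(\cdot)$ depend only on $r$.

For $w\in\mathbb R^n$ and $x\in\mathcal C$ define
$$H(w)=\max_{y\in\mathcal C}\Big\{\langle w,y\rangle-\tfrac12\|y\|^2\Big\},\qquad \Phi(w,x)=H(w)-\langle w,x\rangle+\tfrac12\|x\|^2 .$$
Then $H(w)\le\|w\|$, and $\Phi(w,x)=\frac12\|w-x\|^2-\frac12\|w-\mathcal P_{\mathcal C}w\|^2$ is the error of $x$ as a projection of $w$.

**Lemma 1.** *For $a,x\in\mathcal C$ and $v,w\in\mathbb R^n$:*

(i) $\Phi(w,x)\ge\frac12\|x-\mathcal P_{\mathcal C}w\|^2$, *and hence* $\|x-a\|^2\le4\Phi(w,x)+4\Phi(w,a)$;

(ii) $H(w+v)-H(w)=\langle v,a\rangle+\Phi(w+v,a)-\Phi(w,a)$;

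(iii) $\Phi(w+v,a)\le2\Phi(w,a)+\|v\|^2$.

*Proof.* Item (i) is the usual projection inequality, and (ii) follows from the definition. By (i),
$$H(w+v)=\max_{y\in\mathcal C}\{H(w)-\Phi(w,y)+\langle v,y\rangle\}\le H(w)+\langle v,\mathcal P_{\mathcal C}w\rangle+\tfrac12\|v\|^2 .$$
Combining this with (ii) and $\langle v,\mathcal P_{\mathcal C}w-a\rangle\le\frac12\|v\|^2+\Phi(w,a)$ gives (iii). ∎

**Lemma 2.** *Let $p<\infty$ and $s=\mathrm{LO}(g)$. For every $g'$, the quantity $\sigma(g')-\langle g',s\rangle$ is at most $\|g'-g\|$. If $g\ne0$, it is also at most $\|g\|^{-\nu}\|g'-g\|^{1+\nu}$.*

*Proof.* Let $t=\|\mathrm{LO}(g')-s\|\le1$. By (3),
$$0\le\sigma(g')-\langle g',s\rangle\le\|g'-g\|\,t-\|g\|\,t^p .$$
For $g\neq0$ this forces $t\le(\|g'-g\|/\|g\|)^\nu$. Both bounds follow. ∎

## 3 The cost of a feasible inexact projection

In this section $p<\infty$. The procedure below is Nesterov's fast gradient method for Hölder smooth functions [19], applied to the dual of the projection problem. Accelerated LO methods on curved sets appear in [7, 24]. We need a version with a relative error, as in [5], whose cost decreases as the projected point moves away from $\mathcal C$.

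**Algorithm 1.** Inexact projection $\mathrm{Proj}(w,u,\delta)$, for $u\in\mathcal C$ and $0<\delta\le1$.

1. Let $\ell=\|w\|-1$. Put $m=\lceil(2^{11}\delta^{\nu-1}\ell^{-\nu})^{q/2}\rceil$ if $\ell\ge1$, and $m=\lceil(2^{11}/\delta)^2\rceil$ otherwise.
2. Put $A_k=256\,\frac{k(k+1)}{m(m+1)}$, $\alpha_k=A_k-A_{k-1}$, $\tau_k=\alpha_k/A_k=\frac2{k+1}$ and $x^0=z^0=u$.
3. For $k=1,\dots,m$ compute
$$y^k=(1-\tau_k)x^{k-1}+\tau_kz^{k-1},\qquad s^k=\mathrm{LO}(w-y^k),$$
$$z^k=\frac{u+\sum_{i\le k}\alpha_is^i}{1+A_k},\qquad x^k=(1-\tau_k)x^{k-1}+\tau_kz^k .$$
4. Return $a=\sum_{i\le m}\alpha_is^i/A_m$.

**Proposition 3.** *The point $a=\mathrm{Proj}(w,u,\delta)$ belongs to $\mathcal C$ and satisfies*
$$\Phi(w,a)\le\tfrac1{512}\big(\|a-u\|^2+\delta^2\big).$$

*Proof.* All the points computed lie in $\mathcal C$, so $\|w-y^k\|\ge\ell$. If $\ell<1$, read $\nu=0$ and $\ell^{-\nu}=1$ below and use the first bound of Lemma 2. With $\xi=\delta/\sqrt m$, the choice of $m$ gives
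$$A_k\tau_k^{1+\nu}\ell^{-\nu}\le2^{10}m^{-1-\nu}\ell^{-\nu}\le\tfrac12\xi^{1-\nu}.\tag{4}$$
Define
$$\psi(z)=\sigma(w-z)+\tfrac12\|z\|^2,\qquad l_k(z)=\langle w-z,s^k\rangle+\tfrac12\|z\|^2\le\psi(z).$$
The function $\varphi_k=\frac12\|\cdot-u\|^2+\sum_{i\le k}\alpha_il_i$ is $1$-strongly convex, with minimizer $z^k$. We claim that
$$A_k\psi(x^k)\le\varphi_k(z^k)+k\xi^2/2 .$$
This is trivial for $k=0$. Assume it for $k-1$ and let $t=\|z^k-z^{k-1}\|$. Then
$$\varphi_k(z^k)+\tfrac{k-1}2\xi^2\ge A_{k-1}l_k(x^{k-1})+\alpha_kl_k(z^k)+\tfrac12t^2\ge A_kl_k(x^k)+\tfrac12t^2 .$$
Since $\|x^k-y^k\|=\tau_kt$, Lemma 2 and (4) give
$$A_k\big(\psi(x^k)-l_k(x^k)\big)\le\tfrac12\xi^{1-\nu}t^{1+\nu}\le\tfrac12(\xi^2+t^2),$$
which proves the claim.

For every $z$ we have $\psi(z)\ge\langle w-z,\mathcal P_{\mathcal C}w\rangle+\frac12\|z\|^2\ge H(w)$. Therefore
$$256H(w)\le\varphi_m(a)+\tfrac12\delta^2=\tfrac12\|a-u\|^2+256\big(\langle w,a\rangle-\tfrac12\|a\|^2\big)+\tfrac12\delta^2,$$
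which is the assertion. ∎

**Corollary 4.** *Let $0<d\le1$ and $\delta\ge rd/96$. If $\|w\|-1\ge d^{2/p-1}$, or if $d>r/2$, then $\mathrm{Proj}(w,u,\delta)$ makes $O(d^{2-2/p-q})$ LO calls.*

*Proof.* Note that $2-2/p-q=(2/p-1)q/2\le0$. In the first case,
$$\delta^{\nu-1}\ell^{-\nu}\le(96/r)\,d^{\nu-1-\nu(2/p-1)}=(96/r)\,d^{2/p-1}.$$
In the second case, $m\le\lceil(2^{11}/\delta)^2\rceil=O(1)$. ∎

## 4 Inexact extragradient method on general sets

Here $p=\infty$ and no inner ball is needed. The method is the constant step size method of [5], with a fixed tolerance and an additional absolute term in the error criterion. For $\delta>0$, let $\mathcal Q(u,v)$ be the set of $w\in\mathcal C$ such that
$$\langle v-w,z-w\rangle\le\tfrac1{32}\big(\|w-u\|^2+\delta^2\big),\qquad\forall z\in\mathcal C .$$

**Algorithm 2.** Inexact extragradient method.

1. Put $\delta=\varepsilon/4$, $x^1=0$ and $k=1$.
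2. Compute $y^k\in\mathcal Q(x^k,x^k-\frac12F(x^k))$. If $\|y^k-x^k\|\le\delta$, **stop** and return $y^k$.
3. Compute $x^{k+1}\in\mathcal Q(x^k,x^k-\frac12F(y^k))$, increase $k$ and go to step 2.

Points of $\mathcal Q(u,v)$ are computed by the Frank–Wolfe algorithm applied to $\frac12\|\cdot-v\|^2$. By [10, Theorem 2], on a set of diameter at most $1$, one of its first $j\ge2$ iterates $w$ satisfies $\max_{z\in\mathcal C}\langle v-w,z-w\rangle\le27/(4(j+2))$. Each inexact projection therefore costs $O(\delta^{-2})$ calls.

**Theorem 5.** *If $\operatorname{diam}\mathcal C\le R$ and (1) holds, Algorithm 2 returns an $\varepsilon$-solution after $O(K^2)$ evaluations of $F$ and $O(K^4)$ LO calls, with absolute constants.*

*Proof.* Write $x,y,x^+$ for $x^k,y^k,x^{k+1}$. Let $E_1$ and $E_2$ be the right-hand sides of the error criteria for $y$ and $x^+$. The criterion for $x^+$ with $z=x^*$, followed by (1) at $y$, gives
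$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\|x-x^+\|^2+\langle F(y),y-x^+\rangle+2E_2 .$$
Expand $\|x-x^+\|^2$ around $y$ and use the criterion for $y$ with $z=x^+$. This yields
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\|x-y\|^2-\|x^+-y\|^2+\|x-y\|\|x^+-y\|+2E_1+2E_2 .$$
Since $2E_1+2E_2\le\frac1{16}(3\|x-y\|^2+2\|x^+-y\|^2+2\delta^2)$, we obtain
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac5{16}\|x-y\|^2+\tfrac18\delta^2 .$$
Hence at most $16/(3\delta^2)$ iterations fail the stopping test. When the test holds, the criterion for $y$ gives $\langle F(x),y-z\rangle\le2\delta+\delta^2/8$ for all $z\in\mathcal C$. Thus $\operatorname{gap}(y)\le4\delta=\varepsilon$. ∎

## 5 Inexact extragradient method on uniformly convex sets

Let $p<\infty$. By Corollary 4, distant points are cheap to project. We therefore accumulate the steps in a vector $w$ that stays far from $\mathcal C$, as in Nesterov's dual extrapolation [17]. Curvature is used in a related way in online learning [16].

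The difficulty is that progress is measured by $\Phi(w,x^*)$. For distant $w$ this is large, unless $w$ is nearly normal to $\mathcal C$ at the unknown point $x^*$. The first stage of the method finds such a direction, or else solves the problem on the way.

**Definition 2.** A unit vector $e$ is *$d$-normal* if $\sigma(e)-\langle e,x^*\rangle\le d$.

Every unit vector is $1$-normal. Given $d\in(0,1]$ and a $d$-normal vector $e$, both stages start from
$$\Lambda=\frac8r\,d^{2/p-1}\ge16,\qquad s=\mathrm{LO}(e),\qquad w^1=s+\Lambda e.\tag{5}$$

**Algorithm 3.** Localization $\mathrm{Loc}(e,d)$.

1. Compute (5). Put $\kappa=d/32$, $\delta=\kappa r/3$, $a^1=s$, $t_1=1-\kappa$ and $k=1$.
2. If $\|w^k\|\ge32\Lambda$, return the direction $e'=(w^k-a^k)/\|w^k-a^k\|$.
3. Put $c^k=t_ka^k$ and $x=c^k$. While $\|x-c^k\|<\delta$, do the following. If $\|F(x)\|\le\varepsilon$, **stop** and return the point $x$. Otherwise put
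$$\eta=\min\{1/2,\ \delta/\|F(x)\|\},\qquad y=x-\eta F(x),\qquad x\leftarrow x-\eta F(y).$$
4. Put $v^k=(x-c^k)/4$, $w^{k+1}=w^k+v^k$ and $a^{k+1}=\mathrm{Proj}(w^{k+1},a^k,\delta)$. Let $t_{k+1}$ be the point of $[0,1-\kappa]$ nearest to $t_k+\langle v^k,a^k\rangle$. Increase $k$ and go to step 2.

**Algorithm 4.** Two-stage inexact extragradient method.

1. Take a unit vector $e$ and $d=1$. While $d>r\varepsilon/64$, run $\mathrm{Loc}(e,d)$. If it returns a point, **stop** and return that point. Otherwise replace $(e,d)$ by $(e',d/2)$.
2. Compute (5). Put $\delta=\varepsilon/8$, $y^0=s$ and $k=1$.
3. Compute
$$y^k=\mathrm{Proj}\big(w^k-\tfrac18F(y^{k-1}),\,y^{k-1},\,\delta\big),\qquad s^k=\mathrm{LO}(-F(y^k)),$$
$$z^k=y^k+\delta(s^k-y^k),\qquad w^{k+1}=w^k-\tfrac18F(z^k).$$
4. If $\langle F(y^k),y^k-s^k\rangle\le\varepsilon$, **stop** and return $y^k$. Otherwise increase $k$ and go to step 3.

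Two features deserve comment. First, since $t_k\le1-\kappa$, the ball $B(c^k,3\delta)$ lies in $\mathcal C$. Step 3 of Algorithm 3 runs the unconstrained extragradient method inside this ball and makes no LO call. Second, step 3 of Algorithm 4 extrapolates with a past operator value, as in [20], and makes one short Frank–Wolfe step from $y^k$ to $z^k$. That step turns a large gap into progress even when $y^k$ does not move.

### 5.1 Complexity analysis

**Lemma 6.** *If $e$ is $d$-normal, the data (5) satisfy*
$$\Phi(w^1,s)=0,\qquad\Phi(w^1,x^*)\le2\Lambda d,\qquad H(w^1)\ge\Lambda r,\qquad\langle w^1,x^*\rangle\ge\Lambda(r-d)-1 .$$

*Proof.* We have $\mathcal P_{\mathcal C}w^1=s$, and (3) gives $\|s-x^*\|^p\le d$. Hence
$$\Phi(w^1,x^*)=\tfrac12\|s-x^*\|^2+\Lambda\langle e,s-x^*\rangle\le\tfrac12d^{2/p}+\Lambda d\le2\Lambda d .$$
The last two bounds follow from $H(w^1)=\frac12\|s\|^2+\Lambda\sigma(e)$ and $\sigma(e)\ge r$. ∎

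The next lemma is the main step of the analysis.

**Lemma 7.** *Let $e$ be $d$-normal, with $r\varepsilon/64<d\le1$. Then $\mathrm{Loc}(e,d)$ returns an $\varepsilon$-solution or a $(d/2)$-normal vector. It makes $O(d^{-q})$ LO calls and $O(d^{2/p}\varepsilon^{-2})$ evaluations of $F$, all in $\mathcal C$.*

*Proof.* **The inner loop.** Let $x^+=x-\eta F(y)$. We have $\|y-x\|\le\delta$ and $\|x^+-y\|\le\frac12\|x-y\|$. So $y$ and $x^+$ lie in $B(c^k,5\delta/2)\subset\mathcal C$, and
$$\delta/4\le\|v^k\|\le5\delta/8 .$$
A returned point satisfies $\operatorname{gap}(x)\le\|F(x)\|\le\varepsilon$. Put $\zeta=\min\{\varepsilon/2,\delta\}$, so that $1/\zeta=O(1/\varepsilon)$. Every inner step has $\|x-y\|\ge\zeta$, and by (1),
$$\|x^+-x^*\|^2-\|x-x^*\|^2=\|x^+-y\|^2-\|x-y\|^2-2\eta\langle F(y),y-x^*\rangle\le-\tfrac34\zeta^2.\tag{6}$$
If the $k$-th inner loop makes $j_k$ steps and ends at $c^k+4v^k$, summing (6) gives
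$$\langle v^k,c^k-x^*\rangle\le-2\|v^k\|^2-\tfrac3{32}j_k\zeta^2.\tag{7}$$

**The projection errors.** We show by induction that $\Phi(w^k,a^k)\le\delta^2/128$. This holds for $k=1$ by Lemma 6. If it holds for $k$, Lemma 1(iii) gives
$$\Phi(w^{k+1},a^k)\le\delta^2/64+\|v^k\|^2\le\delta^2/2.\tag{8}$$
By Proposition 3 and Lemma 1(i), $E=\Phi(w^{k+1},a^{k+1})$ satisfies $512E\le4E+3\delta^2$. Thus $E\le\delta^2/128$.

**The potential.** Fix $t\in[0,1-\kappa]$. The update of $t_k$ implies
$$(t-t_k)\langle v^k,a^k\rangle\le\tfrac12(t_k-t)^2-\tfrac12(t_{k+1}-t)^2+\tfrac12\|v^k\|^2 .$$
Lemma 1(ii) and (8) give
$$t\,[H(w^{k+1})-H(w^k)]\le t\langle v^k,a^k\rangle+\delta^2/64+\|v^k\|^2 .$$
Add these two inequalities to (7), use $\|v^k\|\ge\delta/4$, and sum over the iterations. We get
$$t\,[H(w^k)-H(w^1)]-\langle w^k-w^1,x^*\rangle+S_k\le\tfrac12(t_1-t)^2,\qquad S_k:=\sum_{i<k}\Big(\frac{\delta^2}{64}+\frac{3j_i\zeta^2}{32}\Big).$$
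Taking $t=0$ and $t=1-\kappa$, and using Lemma 6, we obtain respectively
$$\|w^k\|\ge\langle w^k,x^*\rangle\ge\Lambda(r-d)-\tfrac32,\tag{9}$$
$$\Phi(w^k,x^*)+S_k\le2\Lambda d+\kappa\|w^k\|.\tag{10}$$

**The cost.** Throughout the run $\|w^k\|\le32\Lambda+1$, so (10) gives $S_k\le4\Lambda d=O(d^{2/p})$. Hence there are $O(d^{2/p-2})$ iterations, and the completed inner loops make $O(d^{2/p}\varepsilon^{-2})$ steps in total. An inner loop that stops with a point decreases $\|x-x^*\|^2$ by at most $2\delta$. By (6), it adds only $O(d\,\varepsilon^{-2})$ steps.

If $d\le r/2$, then (9) gives $\|w^k\|-1\ge4d^{2/p-1}-\frac52\ge d^{2/p-1}$. So Corollary 4 applies to every projection, whatever the value of $d$, and the total number of LO calls is $O(d^{-q})$.

**The returned direction.** Let $w,a$ be the final values of $w^k,a^k$. Since $\|w\|\ge32\Lambda$, (10) gives $\Phi(w,x^*)\le3d\|w\|/32$. Let $s'$ maximize $\langle e',\cdot\rangle$ on $\mathcal C$, and put $d'=\langle e',s'-x^*\rangle$. By Lemma 1(i) and (3),
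$$\begin{aligned}\|w-a\|\,d'&=\Phi(w,x^*)-\Phi(w,s')+\tfrac12\|s'-a\|^2-\tfrac12\|x^*-a\|^2\\&\le\Phi(w,x^*)+\tfrac12\|x^*-a\|^2+\|s'-x^*\|^2\\&\le3\Phi(w,x^*)+2\Phi(w,a)+(d')^{2/p}\ \le\ \tfrac9{32}d\|w\|+d+(d')^{2/p}.\end{aligned}$$
Suppose $d'>d/2$. Then $(d')^{2/p-1}\le2d^{2/p-1}\le\Lambda/8$. Dividing by $d'$ gives $\|w\|-1\le\frac9{16}\|w\|+2+\Lambda/8$, which contradicts $\|w\|\ge32\Lambda$. So $e'$ is $(d/2)$-normal. ∎

**Lemma 8.** *If $e$ is $d$-normal and $r\varepsilon/128<d\le r\varepsilon/64$, then steps 2–4 of Algorithm 4 return an $\varepsilon$-solution after $O(d^{2/p-2})$ iterations and $O(d^{-q})$ LO calls.*

*Proof.* Put
$$v^k=-\tfrac18F(z^k),\qquad\Delta_k=\|y^k-y^{k-1}\|,\qquad g_k=\operatorname{gap}(y^k),\qquad E_k=\Phi(w^{k+1},y^k),$$
so that $E_0=0$. The point projected at iteration $k$ differs from $w^{k+1}$ by at most $\frac18\|z^k-y^{k-1}\|\le\frac18\min\{1,\Delta_k+\delta\}$. Proposition 3 and Lemma 1(iii) therefore give $E_k\le(\Delta_k^2+\delta^2)/16$. By Lemma 1(i), $\Phi(w^k,y^k)\ge\Delta_k^2/4-E_{k-1}$. Summing Lemma 1(ii) yields
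$$H(w^{k+1})-H(w^1)\le\sum_{i\le k}\Big(\langle v^i,y^i\rangle+2E_i-\frac{\Delta_i^2}4\Big)\le\sum_{i\le k}\Big(\langle v^i,y^i\rangle+\frac{\delta^2}8\Big).\tag{11}$$
By (1) at $z^i$, and since $\|F(z^i)-F(y^i)\|\le\delta$,
$$\langle v^i,x^*\rangle\ge\langle v^i,z^i\rangle\ge\langle v^i,y^i\rangle+\delta(g_i-\delta)/8.\tag{12}$$
If $g_i>\varepsilon=8\delta$ for all $i\le k$, then (11), (12) and Lemma 6 give
$$0\le\Phi(w^{k+1},x^*)\le2\Lambda d-\tfrac34k\delta^2 .$$
As $\delta\ge d$, the method stops after $O(d^{2/p-2})$ iterations.

It remains to show that the projected points stay far from $\mathcal C$. Since $0\in\mathcal C$, we have $g_i\ge\langle F(y^i),y^i\rangle\ge-8\langle v^i,y^i\rangle-\delta$. Applying this to half of the term $g_i$ in (12) gives
$$\langle v^i,x^*\rangle\ge(1-\delta/2)\langle v^i,y^i\rangle+\delta(g_i-3\delta)/16 .$$
Together with (11), this implies
$$(1-\delta/2)[H(w^{k+1})-H(w^1)]-\langle w^{k+1}-w^1,x^*\rangle\le\sum_{i\le k}\frac{\delta(5\delta-g_i)}{16}\le\frac{\delta^2}2,$$
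because only the final iteration can contribute a positive term. Hence
$$0\le\Phi(w^{k+1},x^*)\le2\Lambda d+\tfrac\delta2[H(w^{k+1})-H(w^1)]+\tfrac12\delta^2 .$$
Using $d\le r\delta/8$ and Lemma 6, we conclude that $\|w^{k+1}\|\ge H(w^{k+1})\ge\Lambda r/2-\delta$. Every projected point thus has norm at least $4d^{2/p-1}-\frac14\ge1+d^{2/p-1}$. Corollary 4 gives the bound on LO calls. ∎

**Theorem 9.** *Let $2\le p<\infty$. Suppose that $\mathcal C$ is $(p,R)$-convex and contains $B(0,r)$, and that $F$ is $L$-Lipschitz on $\mathcal C$ and satisfies (1). Then Algorithm 4 returns an $\varepsilon$-solution after at most*
$$c\,K^{4(p-1)/(p+2)}\ \text{ LO calls}\qquad\text{and}\qquad c\,p\,K^2\ \text{ evaluations of }F,$$
*where $c$ depends only on $R/r$. All evaluations are made at points of $\mathcal C$.*

*Proof.* By Lemma 7 and induction, $e$ is $d$-normal throughout step 1. The values of $d$ are powers of $1/2$ larger than $r\varepsilon/128$. Since $1\le q\le4$, we have $\sum_dd^{-q}=O(\varepsilon^{-q})$. Also $\sum_dd^{2/p}\le(1-2^{-2/p})^{-1}\le p$. Add the bounds of Lemmas 7 and 8. ∎

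## 6 Lower complexity bounds

We now drop the normalization $L=R=1$. Both constructions use a simplex whose vertices lie along a path, which the oracle reveals one vertex at a time. Sinha [22] uses such a path to prove the $T^{3/4}$ regret bound in online learning; see also [23]. There an adversary supplies a new loss in every round. Here one fixed Lipschitz operator, which can be queried anywhere, must play that role without revealing the path.

For $N\ge2$ let
$$\Theta=\{\theta\in\mathbb R^N:\ 1\ge\theta_1\ge\dots\ge\theta_N\ge0\}.$$
Set $\theta_0=1$ and $\theta_{N+1}=0$, and define $\lambda_i=\theta_{i-1}-\theta_i$ and $m_i=\min\{\theta_i,1-\theta_i\}$. Then $\lambda=(\lambda_1,\dots,\lambda_{N+1})$ is a probability vector.

**Lemma 10.** *If $0<h\le b$, $\theta\in\Theta$ and $\theta_N\le\frac12$, then $\sum_{i=1}^N(b^2\lambda_i^2+h^2m_i^2)\ge bh/8$.*

*Proof.* The numbers $\phi_i=\min\{1-\theta_i,\frac12\}$ increase from $\phi_0=0$ to $\phi_N=\frac12$, with increments at most $\lambda_i$. If $\phi_i>\phi_{i-1}$, then $\phi_{i-1}=m_{i-1}$. Hence
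$$bh(\phi_i^2-\phi_{i-1}^2)\le bh(2\lambda_im_{i-1}+\lambda_i^2)\le2b^2\lambda_i^2+h^2m_{i-1}^2 .$$
Sum over $i\le N$ and use $m_0=0$. ∎

### 6.1 General sets and a known operator

**Theorem 11.** *For every $N\ge2$ there is a $3$-Lipschitz operator $F$ on $\mathbb R^{9N^2}$ with the following property. Consider any deterministic algorithm that knows $F$, receives a feasible point and makes at most $N-2$ LO calls. There are a compact convex set $\mathcal C$ of diameter at most $3$ and an LO oracle for it such that:*

(i) *VIP$(F,\mathcal C)$ has a unique solution, and this solution satisfies (1);*

(ii) *the output is infeasible or has gap larger than $N^{-1/4}/10$.*

*Proof.* Write points as $x=(s_i,z_i,y_i)_{i\le N}$, with $s_i,z_i,y_i\in\mathbb R^{3N}$. Let $h=N^{-1/2}$ and $\beta=\sqrt h$. The map $\phi(z)=2\mathcal P_{B(0,h/2)}(z)-z$ is nonexpansive. Define
$$F(x)=\big(y_i,\ -y_i,\ \beta y_i-s_i-\phi(z_i)\big)_{i\le N}.$$
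For unit vectors $e_1,\dots,e_N\in\mathbb R^{3N}$, let
$$\mathcal C=\big\{(\lambda_ie_i,\ h\theta_ie_i,\ \eta_ie_i)_{i\le N}:\ \theta\in\Theta,\ \eta\ge0,\ \|\eta\|\le1\big\},\qquad x^*=(0,he_i,0)_{i\le N}.$$
The Lipschitz constant and the diameter are at most $\sqrt5$, and $F(x^*)=0$.

Put $\psi_i=\lambda_i+hm_i$ for $i\le N$. Since $\phi(h\theta_ie_i)=hm_ie_i$, every $x\in\mathcal C$ satisfies
$$\langle F(x),x-x^*\rangle=\beta\|\eta\|^2+h\sum_i\eta_i(1-\theta_i-m_i)\ge\beta\|\eta\|^2 .$$
If $\psi\ne0$, compare $x$ with the point of $\mathcal C$ with parameters $\theta'=(1,\dots,1)$ and $\eta'=\psi/\|\psi\|$. This gives
$$\operatorname{gap}(x)\ge\|\psi\|+\beta\|\eta\|^2-\beta\|\eta\|\ge\|\psi\|-\beta/4 .$$
By these inequalities a solution has $\eta=0$ and then $\psi=0$, so it equals $x^*$. This proves (i). If $\theta_N=0$, Lemma 10 with $b=1$ gives $\operatorname{gap}(x)\ge\sqrt{h/8}-\sqrt h/4>\sqrt h/10$.

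Let the oracle return the maximizer with lexicographically smallest $(\theta,\eta)$. We may assume that exactly $N-2$ calls are made. Fix $e_1$ and give the algorithm the point with $\theta=0$, $\eta=0$. When the $j$-th query is made, choose $e_{j+1}$ orthogonal to the three blocks of index $j+1$ of all queries so far. At the end, choose $e_N$ orthogonal to the blocks of index $N$ of all queries and of the output. Each choice involves fewer than $3N$ linear conditions.

On the resulting set, the $j$-th linear objective depends only on $\theta_i,\eta_i$ with $i\le j$. The answer therefore has $\theta_i=\eta_i=0$ for $i>j$, and involves only $e_1,\dots,e_{j+1}$. So the construction is consistent. A feasible output has $\theta_N=0$, which proves (ii). ∎

### 6.2 Uniformly convex sets and randomized algorithms

The product set above is not uniformly convex, so a second construction is needed. Fix $p\in[2,\infty]$, $0<\delta\le1/1200$ and an integer $M\ge1$. With the convention $1/\infty=0$, put
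$$N=\Big\lfloor\frac{\delta^{-q}}{300}\Big\rfloor,\quad\mu=\frac\delta{300N},\quad b=\mu^{1/p},\quad h=\frac{(N\mu)^{1/p}}{\sqrt N},\quad\tau_0=\frac1{5\sqrt M},\quad\tau=\frac{\mu\tau_0}{5000}.$$
Then $N\ge4$, $h\le b\le1$ and $h\sqrt N\le1$. The value of $q$ is exactly what gives
$$bh=(\delta/300)^{2/p}N^{-1/2-1/p}\ge\delta^2,\qquad\text{and hence}\qquad b\ge\delta.\tag{13}$$

Let $e_0,\dots,e_{N+1},\ f_1,\dots,f_N,\ v_1,\dots,v_M$ be orthonormal vectors in $\mathbb R^n$. For $\theta\in\Theta$ and $t\in[0,1]$ define
$$A(\theta)=b\sum_{i=1}^{N+1}\lambda_ie_i+h\sum_{i=1}^N\theta_if_i,$$
$$\rho(\theta,t)=\frac{t(1-t)}2+2\mu\sum_{i=1}^N(1-\theta_i)+\frac{\mu-\|b\lambda\|^p}p+\frac{N\mu-\|h\theta\|^p}p,$$
where the last two terms are omitted if $p=\infty$. All terms of $\rho$ are concave and nonnegative, and
$$\rho(\theta,t)\le t(1-t)/2+3N\mu=t(1-t)/2+\delta/100.\tag{14}$$
The feasible set is
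$$\mathcal C=\{A(\theta)+te_0+u:\ \theta\in\Theta,\ t\in[0,1],\ u\in\mathbb R^n,\ \|u\|\le\rho(\theta,t)\}.$$
It is compact and convex, lies in $B(0,2)$, and contains every ball $B(A(\theta)+e_0/2,1/8)$.

For a unit vector $g$, the maximizers of $\langle g,\cdot\rangle$ on $\mathcal C$ are the points $A(\theta)+te_0+\rho(\theta,t)g$, where $(\theta,t)$ maximizes
$$J(\theta,t)=\langle g,A(\theta)+te_0\rangle+\rho(\theta,t).$$
The oracle uses the lexicographically smallest such pair, and returns $be_1$ for the zero query.

**Lemma 12.** (i) *The set $\mathcal C$ is $(p,100)$-convex.*

(ii) *Let $1\le j<N$. If $g$ is a unit vector with $|\langle g,e_i\rangle|\le\tau$ and $|\langle g,f_i\rangle|\le\tau$ for all $i>j$, then every maximizer of $J$ has $\theta_i=0$ for $i>j$.*

*Proof.* (i) The diameter is at most $4$, which settles $p=\infty$. Let $p<\infty$. Let $s$ be a maximizer for the unit vector $g$, with parameters $(\bar\theta,\bar t)$, and let $x=A(\theta)+te_0+u\in\mathcal C$. Then
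$$D:=\langle g,s-x\rangle=[J(\bar\theta,\bar t)-J(\theta,t)]+[\rho(\theta,t)-\langle g,u\rangle],$$
and both brackets are nonnegative.

By [18, Lemma 4], the value of $\|\cdot\|^p/p$ at $y$ exceeds its linearization at $z$ by at least $2^{2-p}\|y-z\|^p/p\ge3^{-p}\|y-z\|^p$. With first-order optimality of $(\bar\theta,\bar t)$, this gives
$$D\ge3^{-p}\big(\|b(\lambda-\bar\lambda)\|^p+\|h(\theta-\bar\theta)\|^p\big)+\tfrac12(t-\bar t)^2 .$$
The component of $u$ orthogonal to $g$ has squared norm at most $\rho^2-\langle g,u\rangle^2\le2\rho D\le D$. Splitting $s-x$ along $g$ and $g^\perp$, we get
$$\|s-x\|\le D+6D^{1/p}+\sqrt{2D}+\sqrt D .$$
So $\|s-x\|\le10D^{1/p}$ if $D\le1$. The same bound holds if $D>1$, since the diameter is at most $4$. As $10^{-p}\ge100^{1-p}$, (3) follows.

(ii) Let $\theta'$ be obtained from $\theta$ by setting $\theta_i=0$ for $i>j$, and put $S=\sum_{i>j}\theta_i$. The vectors $\lambda$ and $\lambda'$ agree up to index $j$, and $\|\lambda-\lambda'\|_1=2\theta_{j+1}$. Hence $\langle g,A(\theta)-A(\theta')\rangle\le3\tau S$. Next,
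$$\|\lambda'\|^2-\|\lambda\|^2\le\theta_j^2-(\theta_j-\theta_{j+1})^2\le2S .$$
Both norms are at most $1$, so for finite $p$ we have $(\|b\lambda'\|^p-\|b\lambda\|^p)/p\le\mu S$. Also $\|\theta'\|\le\|\theta\|$. Therefore $J(\theta',t)-J(\theta,t)\ge(\mu-3\tau)S$, which is positive unless $S=0$. ∎

We next need a Lipschitz field that has no approximate zero until its last coordinate is reached. The existence of such maps is classical; compare [8, 15]. We give an explicit one with the properties required here.

**Lemma 13.** *There is a $12$-Lipschitz map $Q:\mathbb R^M\to B(0,1)$ such that:*

(i) $\langle Q(y),y\rangle\ge-6$ *for all $y$;*

(ii) $\|Q(y)\|=1$ *if $y_M\le\tau_0$;*

(iii) *if $y_i\le\tau_0$ for all $i\ge k$, then $Q(y)=Q(y_1,\dots,y_{k-1},0,\dots,0)$ and $Q_i(y)=0$ for $i>k$.*

*Proof.* Let $z\in\mathbb R^M$ have entries $z_i=(y_i-\tau_0)_+$, and set $z_0=1$. For $1\le i\le M$ put
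$$R_i=\|(z_i,\dots,z_M)\|,\qquad a_i=\min\{z_{i-1},1\},\qquad\chi_i=\min\{1,(2-R_i)_+\},\qquad S_i=2a_i\chi_i .$$
Define $Q(y)=\Pi(z-S)$. Item (iii) is immediate.

The indices with $\chi_i>0$ form a final segment on which $R_i<2$. So $\sum_{\chi_i>0}a_i^2\le5$ and $\|S\|\le2\sqrt5$. For two points $y,y'$, write
$$a_i\chi_i-a_i'\chi_i'=(a_i-a_i')\min\{\chi_i,\chi_i'\}+a_i(\chi_i-\chi_i')_+-a_i'(\chi_i'-\chi_i)_+ .$$
Since $|\chi_i-\chi_i'|\le\|y-y'\|$, the map $S$ is $2(1+2\sqrt5)$-Lipschitz. Thus $Q$ is $12$-Lipschitz.

Because $S\ge0$ and $y_i\le z_i+\tau_0$,
$$\langle z-S,y\rangle\ge\|z\|^2-\|S\|\|z\|-\|S\|/5\ge-6 .$$
The map $\Pi$ multiplies its argument by a number in $(0,1]$, so (i) follows.

For (ii), we have $z_M=0$. Let $k\ge1$ be the least index with $R_k\le1$. Then $\sum_{i\ge k}a_i^2=\sum_{i=k-1}^M\min\{z_i,1\}^2\ge1$, since either $k=1$ or $R_{k-1}>1$. On the indices $i\ge k$, the vector $S$ therefore has norm at least $2$, while $z$ has norm at most $1$. Hence $\|z-S\|\ge1$. ∎

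We can now define the operator. Let $x^*=A(1,\dots,1)=be_{N+1}+h\sum_if_i$, and put
$$G(x)=\sum_{i=1}^N(\langle x,e_i\rangle-\tau)_+\,e_i-\sum_{i=1}^N\big(\min\{\langle x,f_i\rangle-\tau,\ h-\langle x,f_i\rangle\}\big)_+f_i,$$
$$W(x)=\sum_{i=1}^MQ_i(y)\,v_i,\qquad\text{where } y_i=5000\langle x,v_i\rangle/\delta,$$
$$U(x)=e_0+\Pi(G(x)/\delta)+10W(x),\qquad\omega(x)=\min\{1,(8\langle x,e_{N+1}\rangle/b-1)_+\}.$$
For $\|x\|\le2$ set
$$F(x)=\delta\Big[(1-\omega(x))\,U(x)+\omega(x)\,\Pi\big((x-x^*)/\delta\big)\Big],$$
and for $\|x\|>2$ set $F(x)=F(2x/\|x\|)$. The term $W$ keeps the gap large. The other two terms of $U$ outweigh its violation of (1).

**Lemma 14.** (i) *The operator $F$ is $10^6$-Lipschitz on $\mathbb R^n$.*

(ii) *$F(x^*)=0$, and $\langle F(x),x-x^*\rangle>0$ for $x\in\mathcal C\setminus\{x^*\}$. In particular, $x^*$ is the unique solution and satisfies (1).*

(iii) *If $x\in\mathcal C$, $\langle x,e_{N+1}\rangle\le\tau$ and $\langle x,v_M\rangle\le\tau$, then $\operatorname{gap}(x)>\delta/40$.*

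*Proof.* (i) The map $G$ is $1$-Lipschitz, so $\delta U$ is $600001$-Lipschitz. Moreover $\|U\|\le11$, and $\omega$ is $(8/\delta)$-Lipschitz by (13). The bound follows.

(ii) Let $x=A(\theta)+te_0+u\in\mathcal C$ with $\omega(x)<1$. We claim that
$$\langle U(x),x-x^*\rangle>t/4.\tag{15}$$
Coordinate by coordinate, $\langle G(x),x-x^*\rangle\ge\|G(x)\|^2$. Hence
$$\Gamma:=\langle\Pi(G(x)/\delta),x-x^*\rangle\ge\frac{\|G(x)\|^2}{\max\{\delta,\|G(x)\|\}}\ge0 .$$

Suppose first that $\|u\|\le\delta/12$. Since $\langle x,e_{N+1}\rangle<b/4$ and $b\ge\delta$, we have $\theta_N\le1/2$. The absolute values of the coordinates of $G(A(\theta))$ are within $\tau$ of $b\lambda_i$ and $hm_i$. Lemma 10 and (13) give
$$\|G(A(\theta))\|\ge\delta/\sqrt8-\tau\sqrt{2N}\ge\delta/3 .$$
As $G$ does not depend on the $e_0$-coordinate, $\|G(x)\|\ge\delta/4$, and so $\Gamma\ge\delta/16$.

If instead $\|u\|>\delta/12$, then (14) gives $t/4\ge\delta/28$. In both cases $\Gamma+t/4\ge\delta/28$.

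By (14), $\langle e_0,x-x^*\rangle\ge t/2-\delta/100$. By Lemma 13(i), $\langle10W(x),x-x^*\rangle\ge-\delta/80$. Since $\frac1{28}>\frac1{100}+\frac1{80}$, (15) follows. Together with $\omega(x^*)=1$ and the form of $F$, this proves (ii).

(iii) Here $\omega(x)=0$, so $F(x)=\delta U$ with $U=U(x)$. The three terms of $U$ are orthogonal. Thus $\langle U,e_0\rangle=1$, and $\|U\|\ge10$ by Lemma 13(ii).

If $t>1/10$, then (15) gives $\operatorname{gap}(x)>\delta/40$. Otherwise $\|u\|\le0.06$ by (14). The point $z=A(\theta)+e_0/2-U/(8\|U\|)$ belongs to $\mathcal C$, and
$$\langle U,x-z\rangle\ge-\tfrac12+\big(\tfrac18-0.06\big)\|U\|\ge0.15>\tfrac1{40}.\qquad∎$$

To finish, we hide the orthonormal family by a random rotation. This device is standard; see for instance [2].

**Theorem 15.** *There are absolute constants $c_0,K_0>0$ with the following property. Let $p\in[2,\infty]$, $K=LR^2/\varepsilon\ge K_0$ and $T\in\mathbb N$, and let $n$ exceed a fixed polynomial in $K$ and $T$. Consider any randomized algorithm that makes at most $T$ evaluations of the operator, anywhere in $\mathbb R^n$, and at most $c_0K^q$ LO calls.*

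*Then there are a $(p,R)$-convex set $\mathcal C\supset B(0,R/800)$, an LO oracle for it, and an $L$-Lipschitz operator $F$ on $\mathbb R^n$ such that:*

(i) *VIP$(F,\mathcal C)$ has a unique solution, and this solution satisfies (1);*

(ii) *the algorithm returns an $\varepsilon$-solution with probability at most $1/10$.*

*Proof.* By scaling, take $L=10^6$, $R=100$ and $\delta=40\varepsilon=4\cdot10^{11}/K$. Choose $K_0$ so that $\delta\le1/1200$. Then $N-1\ge\delta^{-q}/600\ge c_0K^q$ for an absolute constant $c_0$. Let $M=T+1$.

Fix $e_0,e_1,f_1$ and call them *revealed*. Choose the other vectors as a uniformly random orthonormal family in their orthogonal complement. The set $\mathcal C$ contains the ball of radius $1/8=R/800$ around the known point $be_1+e_0/2$. After translating this point to the origin, Lemmas 12(i) and 14 show that every instance is admissible. We keep the untranslated coordinates.

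Run the algorithm against simulated oracles, defined as follows.

- At the $j$-th LO call, maximize $J$ only over those $\theta$ with $\theta_i=0$ for $i>j$. Reveal $e_{j+1}$ and $f_{j+1}$.
- At the $k$-th evaluation, compute $F$ with all inner products between the query and unrevealed vectors replaced by $0$. Reveal $v_k$.

Since $j\le N-1$ and $k\le T$, the vectors $e_{N+1}$ and $v_M$ are never revealed. In particular the simulated value of $\omega$ is always $0$. By the formulas above and Lemma 13(iii), each simulated answer is a function of the query and of the vectors revealed up to and including that call.

Consequently, given the random seed and the vectors revealed so far, each unrevealed vector is uniform on the unit sphere of their orthogonal complement. Let $n_1=2N+M+2$ be the size of the family. Let $z$ be a query or the output, and let $v$ be unrevealed when $z$ is chosen. Chebyshev's inequality gives
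$$\Pr\big(|\langle z,v\rangle|>\tau\|z\|/2\big)\le\frac4{\tau^2(n-n_1)} .$$
There are at most $n_1^2$ such pairs. Take $n\ge n_1+40n_1^2/\tau^2$, a threshold bounded by a polynomial in $K$ and $T$. Then, with probability at least $9/10$, all pairs satisfy $|\langle z,v\rangle|\le\tau\|z\|/2$.

On this event the simulated answers are the true ones. For LO calls this is Lemma 12(ii). For evaluations, the query retracted to $B(0,2)$ has inner products at most $\tau$ with all unrevealed vectors. The corresponding terms of $G$ then vanish, $\omega=0$, and Lemma 13(iii) applies. By induction, the true and simulated runs coincide.

Finally, if the output belongs to $\mathcal C\subset B(0,2)$, it satisfies the hypotheses of Lemma 14(iii), so its gap exceeds $\delta/40=\varepsilon$. The success probability averaged over the random instance is thus at most $1/10$, and the same holds for some fixed instance. ∎

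Theorems 5, 9 and 15 together establish (2), with constants uniform in $p$, for every fixed ratio $R/r\ge800$.

## 7 Conclusions

We have determined how many linear optimizations are needed to solve a Lipschitz variational inequality with a Minty solution. On general sets the answer is $\varepsilon^{-4}$, the square of the bound for gradient operators, and the scheme of [5] attains it after a small change in its error criterion. On uniformly convex sets the exponent drops to $4(p-1)/(p+2)$. It is attained by first locating an approximate normal direction and then projecting only distant points.

The hard instances have a unique solution, so they are pseudo-monotone with respect to the solution set, as assumed in [5]. We do not claim that they are pseudo-monotone in the classical sense, and the exponents may be smaller for that subclass. The lower bounds also require high dimension, which cannot be avoided: problems satisfying (1) admit algorithms polynomial in $n$ and $\log(1/\varepsilon)$ [1].
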